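\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\glin}{g_{\mathrm{Lin}}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Ancestral sequences on unknown trees with long branches:\\ How many sites does it take?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For many substitution models, the root state of a deep \emph{known} tree can be estimated at branch lengths beyond the Kesten--Stigum (KS) bound. We ask how many sites are needed when the tree is not given. We consider complete binary trees with $n$ leaves, a known reversible rate matrix and a known common branch length $\tau$. Let $I$ be the limiting mutual information, per site, between the two halves of the tree. It is positive exactly when the root can be estimated on a known tree.

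Our main result is that if $\tau$ is beyond the KS bound and $I>0$, then an alignment of at most $(1-\eps)\ln n/I$ sites is independent of the entire root sequence, up to a polynomially small error in total variation. On the other hand, $(1+\eps)\ln n/I$ sites recover most clades of size up to a small power of $n$, and $O(\log n)$ sites suffice to estimate the root. Thus, for models that are solvable beyond the KS bound, the requirement jumps from one site to $\Theta(\log n)$ sites at that bound.

For the $q$-state symmetric model with $\ln\sqrt2<\tau<\ln2$, an exhaustive-search estimator matches the lower bound as $q\to\infty$. The threshold is $(1+o_q(1))\ln n/((2-e^{\tau})^2\ln q)$.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
Suppose that $k$ sites evolve independently down a tree with $n$ leaves, according to a Markov chain on $q$ states. Two inference problems are attached to this model.
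\begin{enumerate}
\item \textbf{Phylogenetic Tree Reconstruction (PTR).} Find the tree from the leaf sequences.
\item \textbf{Ancestral State Reconstruction (ASR).} Knowing the tree, estimate the root state at a site from the leaf states at that site, with an advantage that does not vanish with the depth.
\end{enumerate}
The theory of ASR treats the tree as part of the input. A biologist who wants an ancestral sequence usually has only an alignment. We study this third problem, \emph{ASR on an unknown tree}.

\paragraph{Reconstruction thresholds.}
For branch lengths below the Kesten--Stigum bound $\glin$, counting the leaves in each state already solves ASR~\cite{KS66,MP03}. One site is then enough, and the tree is not needed. For many models ASR remains solvable beyond $\glin$. This is so for symmetric models with $q\ge5$ states~\cite{Sly11}, and for large $q$ the solvable range extends almost to $2\glin$~\cite{Mos01}.

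Beyond $\glin$, several kinds of estimators are known to fail. Mossel and Peres~\cite{MP03} ruled out those that see only the counts. Janson and Mossel~\cite{JM04} ruled out all estimators when the leaves are observed through strong independent noise. Koehler and Mossel~\cite{KM22}, in a special case, and Huang and Mossel~\cite{HM25}, in general, ruled out polynomials of degree $n^{c}$ for a small $c>0$.

\paragraph{Steel's Conjecture and its converse.}
Steel~\cite{Ste01} predicted that $O(\log n)$ sites suffice for PTR when ASR is solvable. This was proved below $\glin$ in~\cite{Mos04,DMR11,Roc11}. Mossel, Roch and Sly~\cite{MRS11} gave the first result beyond $\glin$, for symmetric models with many states. Their root estimator searches for monochromatic diluted subtrees, so it must be interleaved with the reconstruction of the tree. This suggests a question in the opposite direction:
\begin{itemize}
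\item Beyond $\glin$, does estimating the root require as much data as learning the tree?
\end{itemize}
Applied to a product chain, the theorem of~\cite{MP03} shows that no \emph{fixed} number of sites is enough. Its proof is a central limit theorem for the number of leaves carrying each sequence. Such an argument is unavailable once $q^k$ exceeds $n$. Root estimation on an unknown tree also appears in~\cite{KM22}, for chains with second eigenvalue zero and roots biased towards a common state. The lower bound there concerns polynomial degree. We know of no earlier information-theoretic lower bound for growing $k$ in the range where ASR is solvable.

\paragraph{Our contributions.}
We work on complete binary trees with a known reversible rate matrix and a known common branch length $\tau$, and we assume that ASR is solvable. The relevant constant is the limiting mutual information $I>0$ between the two halves of the tree.
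\begin{itemize}
\item With $(1+\eps)\ln n/I$ sites, most clades of size up to a small power of $n$ can be recovered. With $O(\log n)$ sites, the root can be estimated as well as on a known tree (Theorem~\ref{thm:general}).
\item For symmetric models with $\tau<\ln2$ and $q$ large, $(1+\eps)\ln n/((2-e^\tau)^2\ln q)$ sites suffice to estimate the root (Theorem~\ref{thm:potts}). This is too few to recover the tree exactly.
\item Our main result is that, for \emph{every} such model with $\tau>\glin$, an alignment of $(1-\eps)\ln n/I$ sites carries asymptotically no information about the root sequence (Theorem~\ref{thm:lower}). For symmetric models this matches the previous bound as $q\to\infty$.
\end{itemize}
In particular, beyond $\glin$ the root stays hidden until, to first order, there are enough sites to resolve clades of polynomial size.

The main new tool is an inequality that bounds the effect of the root on an arbitrary function of the leaves by its mixed differences along diluted subtrees (Proposition~\ref{prop:expansion}). In~\cite{Mos01,MRS11}, such subtrees serve to build one estimator. Here they control all estimators. Subtrees that branch rarely contribute little because $\tau>\glin$. Subtrees that branch often contribute only if they can be located in the alignment, and we show that they cannot.

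Other ingredients are borrowed. The last step of the lower bound amplifies a weak estimate, much as~\cite{MRS11} do with the theorem of~\cite{JM04}. Lemma~\ref{lem:pool} is in the spirit of all-or-nothing results for planted matchings and subgraphs~\cite{HL26,WH26}. Theorem~\ref{thm:general} adapts the level-by-level method of~\cite{Mos04,MRS11}. Theorem~\ref{thm:potts} uses diluted trees together with the observation that, in a large alphabet, a state seen below both children of a vertex is likely to be the state of that vertex~\cite{MS04,Lee26}.

\paragraph{Organization.}
Section~\ref{sec:def} has the definitions and the statements. We prove the upper bounds in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. These two sections can be read independently.

\section{Definitions and Results}\label{sec:def}

\subsection{Basic Definitions}

\begin{definition}[GTR Model on a Homogeneous Tree]
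Let $Q$ be a $q\times q$ rate matrix with positive off-diagonal entries. We assume that it is reversible with respect to $\pi$ and, as in~\cite{MRS11}, that its second eigenvalue is $-1$. Fix $\tau>0$ and put $M=e^{\tau Q}$ and $\theta=e^{-\tau}$. Let $T$ be the complete binary tree of depth $h$, with root $\rho$ and $n=2^h$ leaves. At each site $i=1,\dots,k$, independently, the root state $\sigma^i_\rho$ has law $\pi$, and states are passed down each edge through $M$. The \emph{sequence} of a vertex $v$ is $\sigma_v=(\sigma_v^i)_{i\le k}$. The vector of leaf states below $v$ at site $i$ is $Y_v^i$.
\end{definition}

The \emph{height} of a vertex is its distance to the leaves below it, and the children of $\rho$ are $\rho_1,\rho_2$. We drop the site index when discussing a single site. The KS bound is $\glin=\ln\sqrt2$, so $\tau>\glin$ means $2\theta^2<1$. In the \emph{$q$-state symmetric model}, a child copies its parent with probability $\theta$ and otherwise takes a uniform state. In general, with $C_0=1/\min_a\pi_a$, reversibility gives
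\begin{equation}\label{eq:mix}
\left|M^d(a,b)/\pi_b-1\right|\le C_0\theta^d .
\end{equation}

\begin{definition}[Alignment]
The leaves are labelled by a uniformly random bijection, and the observer sees the sequence attached to each label. Equivalently, the observer sees the multiset $\D$ of leaf sequences. For $m=2^t\le n$, let $\D_m$ be the list that gives, for each vertex of height $t$, the multiset of leaf sequences below it.
\end{definition}

An observer of $\D_m$ knows the whole tree except for the inside of its clades of size $m$. Clearly $\D$ is a function of $\D_m$. The parameters $Q$ and $\tau$ are always known.

We write $\Delta(X;X')$ for the total variation distance between the joint law of $(X,X')$ and the product of its marginals. ASR is \emph{solvable} if $\Delta(\sigma^1_\rho;Y^1_\rho)$ does not tend to $0$ as $h\to\infty$. We write $\Ent$ for entropy and $\MI$ for mutual information, in natural units. ``With high probability'' refers to $n\to\infty$ with the model fixed.

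\begin{definition}[Split Information]
Let $I_t=\MI(Y_u^1;Y_v^1)$ for siblings $u,v$ of height $t$. By data processing, $I_t$ is nonincreasing. The \emph{split information} is $I=I(Q,\tau)=\lim_t I_t$.
\end{definition}

We check in Section~\ref{sec:general} that $I>0$ if and only if ASR is solvable.

\subsection{Our Results}

\paragraph{Positive results.}

\begin{theorem}[Logarithmic Upper Bound]\label{thm:general}
Assume $I>0$ and let $\eps>0$. There are constants $C,\delta>0$ and a polynomial-time algorithm such that the following hold for large $n$.
\begin{enumerate}
\item[(a)] If $k\ge(1+\eps)\ln n/I$, each given clade of size at most $n^\delta$ is among the subtrees built by the algorithm, with its correct topology, with probability at least $1-n^{-\delta}$.
\item[(b)] If $k\ge C\ln n$, then with high probability the algorithm returns the whole tree, and hence the known-tree posterior of every root state.
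\end{enumerate}
\end{theorem}

\begin{theorem}[Root Estimation for Large $q$]\label{thm:potts}
Let $0<\tau<\ln2$, $\alpha=(2-e^\tau)^2$ and $\eps>0$. There is $q_0$ such that the following holds in the symmetric model with $q\ge q_0$ states. If
\[
k\ge(1+\eps)\frac{\ln n}{\alpha\ln q},
\]
then some function of $\D$ agrees with $\sigma_\rho$ on at least $(\alpha-\eps)k$ sites, with high probability.
\end{theorem}

\paragraph{Negative result.}

\begin{theorem}[The Root Is Hidden below $\ln n/I$ Sites]\label{thm:lower}
Assume $\tau>\glin$ and $I>0$, and let $0<\eps<1$. There are $\gamma>0$ and $m_0$ such that, for all powers of two $m_0\le m\le n$ and all $k\le(1-\eps)\ln m/I$,
\[
\Delta(\sigma_\rho;\D_m)\le k\,(m/n)^\gamma .
\]
In particular, there is $\gamma'>0$ such that $\Delta(\sigma_\rho;\D)\le n^{-\gamma'}$ whenever $n$ is large and $k\le(1-\eps)\ln n/I$.
\end{theorem}

The last statement follows from the first, applied with $\eps/2$ and with $m$ the least power of two above $n^{1-\eps/2}$. For bounded $k$, the first statement says that unresolved clades of \emph{bounded} size at the tips of an otherwise known tree already hide the root.

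Theorems~\ref{thm:general} and~\ref{thm:lower} show that ASR on an unknown tree takes $\Theta(\log n)$ sites throughout the solvable range beyond $\glin$. For large alphabets we also get the constant.

\begin{corollary}[Threshold for Large $q$]
Let $\ln\sqrt2<\tau<\ln2$, $\alpha=(2-e^\tau)^2$ and $0<\eps<\alpha$. Consider the symmetric model with $q\ge q_0(\tau,\eps)$, and put $k^*=\ln n/(\alpha\ln q)$. If $k\le(1-\eps)k^*$, then $\Delta(\sigma_\rho;\D)\to0$. If $k\ge(1+\eps)k^*$, then with high probability some estimator is correct on a fraction at least $\alpha-\eps$ of the root sequence. Moreover $I/\ln q\to\alpha$ as $q\to\infty$.
\end{corollary}

\begin{proof}
For large $q$ we have $I>0$ by~\cite{Mos01}. Add to the data of each half of the tree its percolation variables (Section~\ref{sec:estimator}), including that of its root edge. Given these, the halves share one uniform state if the root is joined to leaves on both sides, and they are independent otherwise. The first case has limiting probability $\alpha$. Hence $I\le\alpha\ln q$, and the first two claims follow from Theorems~\ref{thm:lower} and~\ref{thm:potts}. An estimator independent of $\sigma_\rho$ is right on about $k/q$ sites. So the same two theorems force $I\ge(1-o(1))\alpha\ln q$ as $q\to\infty$.
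\end{proof}

\begin{remark}[Comparison with Exact PTR]
In the symmetric model, a given clade of size four has no mutation at any site with probability at least $\theta^{6k}$. Its topology is then undetermined. Exact PTR therefore needs $(1-o(1))\ln n/(6\tau)$ sites, whatever $q$ is. Theorem~\ref{thm:potts} uses fewer by a factor of order $\ln q$.
\end{remark}

\begin{remark}[What Is Not Proved]
The corollary shows that the factor $1-\eps$ in Theorem~\ref{thm:lower} cannot be replaced by a universal constant larger than $1$. We do not prove that $(1+\eps)\ln n/I$ sites suffice for the root for each fixed model and every $\eps>0$. Also, the estimator of Theorem~\ref{thm:potts} is an exhaustive search.
\end{remark}

\section{Upper Bounds}\label{sec:upper}

\subsection{General Models}\label{sec:general}

\paragraph{Posteriors.}
At a single site, let $\varphi_v(a)=\Pb[\sigma_v=a\mid Y_v]/\pi_a-1$. This is a bounded, centred random element of $L^2(\pi)$, orthogonal to the constants. It is computed from the subtree of $v$ by the usual recursion. Let $S_t$ be its covariance operator when $v$ has height $t$. By reverse martingale convergence, $S_t$ converges. ASR is solvable if and only if the limit is nonzero.

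Let $u,v$ be distinct vertices of height $t$ at distance $d$. The law of $(Y_u,Y_v)$ has density $1+\langle\varphi_u,M^d\varphi_v\rangle$ with respect to the product of its marginals. For $d=2$ this density lies between two positive constants. Hence $I_t$ is comparable to its variance $\tr(S_tM^2S_tM^2)$. Since $M$ is positive definite, this is comparable to $\tr(S_t^2)$. So $I>0$ if and only if ASR is solvable. The same density gives
\[
\E\langle\varphi_u,\varphi_v\rangle=\tr(S_tM^dS_t).
\]
The nontrivial eigenvalues of $M$ lie in $(0,\theta]$. If $I>0$, the value at $d=2$ therefore exceeds the values at all $d\ge4$ by a gap that is bounded below uniformly in $t$. Choose a number $\kappa_t$ in the middle third of this gap. As $S_t$ converges, finitely many values of $\kappa_t$ suffice.

\paragraph{Algorithm.}
Fix $\eta>0$ with $(1+\eps)(I-2\eta)>I$. Two subtrees $u,v$ of height $t$ \emph{pass} if
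\[
\text{(i)}\quad \frac1k\sum_i\ln\left(1+\langle\varphi_u^i,M^2\varphi_v^i\rangle\right)\ge I-\eta,
\qquad
\text{(ii)}\quad \frac1k\sum_i\langle\varphi_u^i,\varphi_v^i\rangle\ge\kappa_t .
\]
Start from the leaves. At each height, join two subtrees if they pass with each other and with no other subtree. Subtrees that are not joined take no further part.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Hoeffding's inequality, two true siblings fail with probability at most $2e^{-ck}$, and two true non-siblings satisfy (ii) with probability at most $e^{-ck}$. A union bound over pairs of true vertices gives (b).

For (a), choose $R$ with $1+C_0\theta^R\le e^\eta$. Let $w$ have height $t\le\delta h$, and let $w^+$ be its ancestor $R$ levels up. Run the algorithm on the leaves outside the subtree of $w^+$. It produces at most $2n$ subtrees, some possibly wrong.

Let $u$ be a vertex of height at most $t$ below $w^+$. By~\eqref{eq:mix}, given the outside data, the data below $u$ have density at most $e^{\eta k}$ with respect to their marginal law. Under that law, $\prod_i(1+\langle\varphi_u^i,M^2\varphi_v^i\rangle)$ has mean $1$ for any fixed $(\varphi_v^i)_i$. So $u$ satisfies (i) with a given outside subtree with probability at most $e^{-k(I-2\eta)}$.

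Suppose that this never happens and that all tests between true vertices below $w^+$ are correct. Then, up to height $t$, the full run splits into the outside run and a correct inside run, and $w$ is built. The failure probability is $O(n^{1+\delta}e^{-k(I-2\eta)}+n^{2\delta}e^{-ck})$. This is at most $n^{-\delta}$ if $\delta$ is small and $n$ is large.
\end{proof}

\subsection{Root Estimator for Large $q$}\label{sec:estimator}

With as few sites as in Theorem~\ref{thm:potts}, any estimate of the tree contains errors. We show that, in any typical explanation of the data, the errors form small clusters that do not affect the root.

\paragraph{Random cluster representation.}
At each site, open each edge independently with probability $\theta>1/2$, and give each open cluster an independent uniform state. This generates the symmetric model. Let $p_t$ be the probability that a vertex is joined by an open path to one of its descendants $t$ levels down. Then $p_t\downarrow p>0$, where $p=1-(1-\theta p)^2$. Hence $(\theta p)^2=\alpha$.

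A \emph{history} consists of a labelling of the leaves and, at each site, a set of open edges and an assignment of states that is constant on open clusters.

\paragraph{Parameters.}
Fix $\eta>0$ and then an integer $R$ such that
\[
\frac{\alpha}{(1+\eps)(1-\eta)}\le\alpha-3\eta,\qquad
4\eta\le(1-\theta^2)\theta^3p^2,\qquad 3\eta\le\eps,\qquad \theta^R\le\eta/4 .
\]
Put
\[
l=\lceil\sqrt{\ln q}\,\rceil,\qquad L=5l,\qquad r=\lceil(2\theta)^{l/2}\rceil,\qquad
f=\lceil\ln^3q\rceil,\qquad J=\lceil\ln^6q\rceil .
\]
In the rest of Section~\ref{sec:upper}, $q$ is large, $o(1)$ refers to $q\to\infty$, and $c$ denotes positive constants depending only on $\tau$ and $\eps$. Constants in bounds such as $O(n)$ may depend on $q$. Note that $2^l=q^{o(1)}$, that $r$ exceeds any fixed power of $\ln q$, and that $k\ln q\ge\ln n$.

\paragraph{Strong vertices.}
Fix a site. A vertex of height less than $l$ is \emph{strong} if an open path joins it to a leaf below it. A vertex of height at least $l$ is strong if open paths join it to at least $r+1$ strong descendants $l$ levels down. For $v$ of height $t$, put $p(v)=p_{\min(t,l)}$. Then, uniformly in $v$,
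\begin{equation}\label{eq:strong}
\Pb[v\text{ is strong}]\ge p(v)-o(1).
\end{equation}
This is clear for $t<l$. For $t\ge l$, consider the number of descendants $l$ levels down that are joined to $v$. Divided by $(2\theta)^l$, it converges to a limit that is positive with probability $p$. So it exceeds $r^{3/2}$ with probability at least $p-o(1)$. By induction these descendants are strong independently with probability at least $p/2$. Since $p_l=p+o(1)$, \eqref{eq:strong} follows.

\paragraph{Typical histories.}
Two vertices are \emph{tied} at a site if both are strong and the path between them is open. They are \emph{adjacent} if they are siblings, or if one is the sibling of the other's parent. A vertex lies in at most four adjacent pairs. For vertices whose heights differ by at most one, put
\[
a(x,y)=\theta^{d}p(x)p(y),
\]
where $d=2$ if the heights are equal and $d=3$ otherwise. An adjacent pair is \emph{sound} if it is tied on at least $(a(x,y)-\eta)k$ sites.

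A \emph{patch} is a connected set $\U$ of fewer than $2J$ internal vertices. Its \emph{boundary} $\partial\U$ consists of the children of its vertices that are not in $\U$, so $|\partial\U|\le2J$. A vertex $u\in\U$ is \emph{sound} in $\U$ if, on at least $(\alpha-\eta)k$ sites, some boundary vertex in its left subtree is tied to one in its right subtree.

A history is \emph{typical} if the following two conditions hold.
\begin{itemize}
\item Every patch has at most $f$ unsound vertices and at most $f$ unsound adjacent pairs in its boundary.
\item Every pair of siblings at depth at most $J$ is sound.
\end{itemize}

\paragraph{Estimator.}
Find a typical history that produces the observed alignment, and output its root sequence.

\subsection{Analysis of the Estimator}

We need some notation for the true history. Fix a site and a vertex $v$ of height $t$. The \emph{window} of $v$ is the set of its descendants $\min(t,l)$ levels down. Let $N(v)$ be the set of states in the window. If $t<l$, put $B(v)=N(v)$. Otherwise let $B(v)$ be the set of states that lie in $B(w)$ for at least $r$ vertices $w$ of the window. Thus $B(v)$ is computed from the leaves.

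Say that $x$ and $y$ \emph{agree} at a site if $N(x)\cap N(y)\ne\emptyset$. A pair of distinct vertices $x,y$ is \emph{false} if their heights differ by at most one, neither is the parent of the other, they are not adjacent, and they nevertheless agree on at least $(a(x,y)-2\eta)k$ sites.

Let $R_0$ be a large constant depending on $q$. The \emph{groups} of a vertex set $X$ are the connected components obtained by linking its vertices at distance at most $R_0$. There are $O(n^g)$ sets of size at most $2J$ with $g$ groups. At site $i$, join two groups if they contain vertices that agree, and let $D^i(X)$ be the largest number of edges in a forest of this graph. Call $X$ \emph{separated} if none of its vertices is a descendant of another at distance at most $2l$.

\begin{lemma}[Typicality]\label{lem:typical}
With high probability, the true history is typical.
\end{lemma}

\begin{lemma}[Few Coincidences]\label{lem:coinc}
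With high probability, the true history has the following properties, where $X$ ranges over sets of at most $2J$ vertices and $g$ is the number of groups of $X$.
\begin{enumerate}
\item[(a)] For each $v$, we have $B(v)\subseteq N(v)$ at all but $\eta k/(2J)$ sites.
\item[(b)] $\sum_iD^i(X)\le(g+2)(\alpha-3\eta)k$.
\item[(c)] If $X$ is separated, it contains fewer than $(g+1)\ln^2q$ disjoint false pairs.
\item[(d)] There is no false pair at depth at most $J$. Also, $N(\rho_1)\cap N(\rho_2)\subseteq\{\sigma_\rho\}$ at all but $\eta k$ sites.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
By~\eqref{eq:strong} and Hoeffding's inequality, an adjacent pair is unsound with probability at most $e^{-ck}$. This settles the boundedly many pairs near the root. There are $O(n)$ ways to choose a patch and $f$ of its vertices or boundary pairs. It suffices to show that these are all unsound with probability at most $n^{-2}$.

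The soundness of a boundary pair depends on the edges between and below its two vertices. Each pair shares edges with at most an absolute constant number of others. Among $f$ pairs, $cf$ therefore give independent events, and $e^{-cfk}\le n^{-2}$.

For vertices, choose $p_-=p-o(1)$, with $p_-\le p$, that bounds from below the probability of being strong. We have $1-(1-\theta p_-)^2\ge p_-$. By induction, each vertex of $\U\cup\partial\U$ has an open descending path to a strong boundary vertex with probability at least $p_-$. So the single-site event in the definition of a sound vertex has probability at least $\alpha-o(1)$.

Any $f$ vertices contain an antichain or a chain of size at least $\sqrt f$. On an antichain the events are independent. On a chain, keep every $R$th vertex. For each kept vertex, allow only tying paths that avoid the next kept vertex below it. This lowers the single-site probability by at most $\theta^R$, and the restricted events depend on disjoint sets of edges. In both cases, all $f$ vertices are unsound with probability at most $e^{-c\sqrt f\,k}\le n^{-2}$.
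\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coinc}]
(a) For $v$ of height $t$ and states $b\neq b'$, let $\eps_t=\Pb[b\in B(v)\mid\sigma_v=b']$. Each descendant of $v$ has state $b$ with conditional probability at most $1/q$. Hence $\eps_t\le2^l/q$ for $t<l$. For $t\ge l$, conditioning on the window gives $\eps_t\le2^l/q+(2^l\eps_{t-l})^r$. By induction, $\eps_t\le2^{l+1}/q$. Consequently
\[
\Pb[B(v)\not\subseteq N(v)]\le q\,(2^{2l+1}/q)^r\le q^{-r/2}.
\]
So (a) fails at $v$ with probability at most $2^kq^{-r\eta k/(4J)}\le n^{-2}$.

(b) Choose $R_0$ so large that, at a given site, an open path joins windows from different groups of $X$ with probability at most $q^{-3J}$. Condition on a percolation with no such path. Prescribe $x$ equalities between states of window vertices, forming a forest on the groups. They all hold with probability $q^{-x}$, and there are at most $(2J2^l)^{2x}=q^{o(1)x}$ such prescriptions. Therefore
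\[
\E\,q^{(1-\eta)D^i(X)}\le1+\sum_{x\ge1}q^{(o(1)-\eta)x}+q^{-J}\le2 .
\]
By Markov's inequality and the choice of $\eta$, (b) fails for $X$ with probability at most
\[
2^k\exp\left(-(g+2)\frac{\alpha k\ln q}{1+\eps}\right)\le n^{-g-1}.
\]
Now sum over $X$.

(c) Let $x,y$ satisfy the geometric conditions for a false pair. Their distance is at least $d+2$, with $d$ as in the definition of $a(x,y)$. So they agree at a given site with probability at most $\theta^2a(x,y)+4^l/q$.

Generate the states by attaching to each vertex the status of the edge above it and a fresh uniform state. The \emph{region} of $x$ consists of $x$, its descendants within $l$ levels and its $R$ nearest ancestors. Enlarge the event of agreement by adding the event that the $R$ edges above $x$, or those above $y$, are all open. The enlarged event depends only on the variables in the two regions. Its probability is at most $\theta^2a(x,y)+\eta\le a(x,y)-3\eta$. It therefore occurs on at least $(a(x,y)-2\eta)k$ sites with probability at most $e^{-ck}$.

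In a separated set, two regions meet only if their vertices are within distance $2R$. Among $(g+1)\ln^2q$ disjoint pairs, a fraction $c$ thus give independent events. The probability that all are false is at most $\exp(-c(g+1)k\ln^2q)\le n^{-g-1}$. Sum over $X$ and over the choices of pairs.

(d) The first claim follows from the bound $e^{-ck}$ in (c). A state other than $\sigma_\rho$ lies in $N(\rho_1)\cap N(\rho_2)$ only if two distinct clusters meeting the two windows have the same state. This has probability at most $4^l/q$. Hoeffding's inequality gives the second claim.
\end{proof}

\paragraph{Comparing two histories.}
The rest of the argument is deterministic. Consider a second history with the same labelled leaf sequences. We denote its tree, vertices and states with primes.

Say that $x'\in T'$ \emph{matches} a vertex $x\in T$ of the same height if there are an isomorphism between their rooted subtrees and a set $Z$ of strict descendants of $x$ such that:
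\begin{itemize}
\item the elements of $Z\cup\{x\}$ are at pairwise distance at least $L$;
\item the isomorphism preserves the label of every leaf that is not in or below $Z$.
\end{itemize}
Every leaf of $T'$ is matched. For each matched vertex we fix one such $x$, its \emph{partner}.

\begin{lemma}[Matching]\label{lem:match}
\leavevmode
\begin{enumerate}
\item[(a)] If $x'$ matches $x$ and $x'$ is strong at a site, then $\sigma'_{x'}\in B(x)$ at that site.
\item[(b)] Matched vertices with disjoint subtrees have distinct partners, which form a separated set.
\item[(c)] If the children of $u'$ have adjacent partners, then $u'$ is matched.
\item[(d)] Let $u'_1,\dots,u'_L$ be an ascending path, and let $x'_j$ be a matched child of $u'_j$ off the path. If the partners $x_j,x_{j+1}$ are adjacent for all $j<L$, then $u'_L$ is matched.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a vertex in the subtree of $x$ \emph{clean} if it is not in or below $Z$ and has no element of $Z$ within $l$ levels beneath it. All vertices within $2l$ levels of $x$ are clean. Since $L>4l$, all but at most one of the vertices in the window of a clean vertex are clean.

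We prove (a) for all clean vertices, by induction on the height. At heights less than $l$, all leaf labels are preserved and the claim is immediate. At larger heights, at least $r$ of the $r+1$ strong descendants correspond to clean vertices.

For (b), suppose that one partner equals the other or lies at most $2l$ levels below it. It is then clean for both matchings. Descend $l$ levels at a time through vertices clean for both, until the height is less than $l$. Any leaf below has its label preserved by both matchings. This label then occurs in two disjoint subtrees of $T'$, which is impossible.

For (c), take the union of the two sets $Z$. In (d), the $x_j$ are the side branches of an ascending path in $T$. Match $u'_L$ to the parent of $x_L$. For $Z$, take the union of the sets attached to the $x_j$, together with the sibling of $x_1$. This sibling is $L$ levels down, so the distance condition holds.
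\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:potts}]
Assume the conclusions of Lemmas~\ref{lem:typical} and~\ref{lem:coinc}. The estimator then finds a typical history, which we take as the primed one. For an unmatched vertex $u'$, let $\U(u')$ be the set of vertices reached from $u'$ by descending through unmatched vertices. All its boundary vertices are matched.

We claim that $|\U(u')|<J$ always. If not, a lowest counterexample gives a patch $\U$ with $J\le|\U|<2J$. Let $X$ be the set of partners of $\partial\U$, and let $g$ be its number of groups. By Lemmas~\ref{lem:coinc}(a) and~\ref{lem:match}(a),
\begin{equation}\label{eq:transfer}
\text{outside a set of at most $\eta k$ sites, tied vertices of $\partial\U$ have partners that agree.}
\end{equation}

\emph{There are few groups.} Start with each group in its own class and go through $\U$ from the bottom up. At each vertex, merge the class containing the partners from its left subtree with the class containing those from its right subtree. Exactly $g-1$ vertices merge two different classes, and at least $g-1-f$ of them are sound. At a site where~\eqref{eq:transfer} applies, choose one tied pair across each merging vertex that has one. The resulting edges between groups form a forest, because each joins two classes that were distinct until then. By Lemma~\ref{lem:coinc}(b),
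\[
(g-1-f)(\alpha-2\eta)k\le\sum_iD^i(X)\le(g+2)(\alpha-3\eta)k .
\]
Hence $g\le(f+3)/\eta$.

\emph{There are many false pairs.} Call an adjacent pair in $\partial\U$ \emph{broken} if its partners are not adjacent. Suppose that $e$ vertices of $\U$ have no child in $\U$. Each gives a broken pair, by Lemma~\ref{lem:match}(c). The $|\U|-2e+1$ vertices with exactly one child in $\U$ form at most $2e-1$ paths. These contain at least $|\U|/L-2e$ disjoint stretches of $L$ vertices. Each stretch gives a broken pair, by Lemma~\ref{lem:match}(d). The number of broken pairs is thus at least
\[
e+\max(0,|\U|/L-2e)\ge J/(2L).
\]
All but $f$ of them are sound, and by~\eqref{eq:transfer} and Lemma~\ref{lem:match}(b) the partners of these form false pairs. So the separated set $X$ contains at least $(J/(2L)-f)/7\ge c\ln^{11/2}q$ disjoint false pairs. But $(g+1)\ln^2q\le c^{-1}\ln^5q$. This contradicts Lemma~\ref{lem:coinc}(c) and proves the claim.

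If a child of the root of $T'$ were unmatched, the claim would give a broken pair of siblings at depth at most $J$. This pair is sound, so its partners would be false, contrary to Lemma~\ref{lem:coinc}(d). Hence the two children are matched, with partners $\rho_1$ and $\rho_2$. They are tied on at least $(\alpha-\eta)k$ sites. At all but $\eta k$ of these, the root state of the primed history lies in $N(\rho_1)\cap N(\rho_2)$. By Lemma~\ref{lem:coinc}(d), it equals the true root state on at least $(\alpha-3\eta)k$ sites.
\end{proof}

\section{General Lower Bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Constants may depend on $Q,\tau,\eps$, but not on $k$ or on the depth. Since $2\theta^2<1$, we can fix $\vartheta$ and $\lambda$ with
\[
\theta<\vartheta,\qquad\vartheta^2<\lambda<1/2 .
\]
We use hypercontractivity of finite reversible chains and their products~\cite{DS96}: there is $t_0=t_0(Q)$ such that $\|(e^{tQ})^{\otimes k}f\|_8\le\|f\|_2$ for all $t\ge t_0$, all $k$ and all $f$. Norms are taken under $\pi^{\otimes k}$. Fix an even integer $s$ with
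\[
s>4/\eps,\qquad C_0\theta^s\le\vartheta^s,\qquad s\tau/2\ge t_0 .
\]

\subsection{Expansion along Diluted Trees}

Consider a complete binary tree of depth $H\ge1$. \emph{Mark} the depths $0,s_0,s_0+s,s_0+2s,\dots,H$, where $1\le s_0\le s$. For a nonempty set $A$ of bottom vertices, the \emph{span} of $A$ is the union of the paths from $A$ to the root. Let $e(A)\ge H$ be its number of edges.

Call $A$ \emph{diluted} if its span has one vertex at depth $s_0$, and each vertex of the span at a marked depth has at most two descendants in the span at the next marked depth. A diluted set has at most $2^{H/s}$ elements.

Let $F$ be a real function of the bottom states $z$ at a single site. Write $R_v^aF(z)$ for the value of $F$ after $z_v$ is replaced by $a$, and put
\[
\nabla_AF(z)=\max_{a,b\in[q]^A}\Big|\prod_{v\in A}(R_v^{a_v}-R_v^{b_v})F(z)\Big| .
\]

\begin{proposition}[Diluted Expansion]\label{prop:expansion}
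There is a constant $K$ such that, for all $H$, all $F$ and all states $a,b$,
\[
\big|\E[F\mid\sigma_\rho=a]-\E[F\mid\sigma_\rho=b]\big|\le\sum_{A\ \mathrm{diluted}}K^{|A|}\vartheta^{e(A)}\,\E[\nabla_AF].
\]
\end{proposition}

Three lemmas will be used to bound the right-hand side.

\begin{lemma}[Smoothing]\label{lem:smooth}
For each $v$, let $W_v$ be a channel on $[q]$ whose rows have a common finite support, and put
\[
\chi_v^2=\max_{a,b,c}\sum_y\frac{(W_v(y|a)-W_v(y|b))^2}{W_v(y|c)} .
\]
Let $|g|\le1$, and let $F(z)$ be the mean of $g$ under $\bigotimes_vW_v(\cdot|z_v)$. Let $\beta_A(z)$ be the $L^2$ norm of the component indexed by $A$ in the Efron--Stein decomposition of $g$ under this product measure. Then
\[
\nabla_AF(z)\le\beta_A(z)\prod_{v\in A}\chi_v,\qquad\sum_A\beta_A(z)^2\le1 .
\]
\end{lemma}

\begin{lemma}[Counting]\label{lem:count}
There are $x,\mu\in(0,1)$ such that $\sum_{A\neq\emptyset}x^{|A|}\lambda^{e(A)}\le\mu^H$ for all $H$.
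\end{lemma}

\begin{lemma}[Product Inequality]\label{lem:product}
If $A$ is diluted and $f_v:[q]^k\to[0,\infty)$, then $\E\prod_{v\in A}f_v(\sigma_v)\le\prod_{v\in A}\|f_v\|_4$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
Let $P_a$ be the law of the $2^s$ states $s$ levels below a vertex in state $a$. It has full support. We claim that, for all states $a,b,c$, there are coefficients $\omega$ such that for every function $f$,
\begin{equation}\label{eq:onestep}
(P_a-P_b)f=\sum_zP_c(z)\sum_{|S|\in\{1,2\}}\ \sum_{a',b'\in[q]^S}\omega(z,S,a',b')\prod_{v\in S}(R_v^{a'_v}-R_v^{b'_v})f(z),
\end{equation}
and $\sum_{a',b'}|\omega(z,S,a',b')|\le w(S)$. Here $w(S)=\vartheta^s$ for singletons, and $w(S)$ is a constant $K_1$ for pairs.

To see this, take two configurations $y,z$. Changing one coordinate at a time, and then doing so again in each term, gives
\[
f(y)=f(z)+\sum_v(R_v^{y_v}-R_v^{z_v})f(z)+\sum_{u<v}(R_u^{y_u}-R_u^{z_u})(R_v^{y_v}-R_v^{z_v})f(z^{(u)}),
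\]
where $z^{(u)}$ equals $y$ before coordinate $u$ and equals $z$ from $u$ on. Integrate $y$ against $P_a-P_b$ and $z$ against $P_c$. Terms that do not involve $y$ vanish. The first-order term at $v$ becomes
\[
\sum_{a'}\big(M^s(a,a')-M^s(b,a')\big)R_v^{a'}f(z).
\]
This is a combination of differences $R_v^{a'}-R_v^{b'}$ whose total weight is the total variation distance between two rows of $M^s$. By~\eqref{eq:mix}, that weight is at most $\vartheta^s$. What remains is a fixed finite combination of second differences. As $P_c$ has full support, it can be put in the form~\eqref{eq:onestep}. This proves the claim. For the first step, of length $s_0$, telescoping only once gives~\eqref{eq:onestep} with singletons alone, each of weight at most $K_1$ after enlarging $K_1$.

Now let $F_d(z)$ be the conditional mean of $F$ given the states $z$ at depth $d$. Let $d<d'$ be consecutive marked depths. For a set $A$ at depth $d$,
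\[
\prod_{v\in A}(R_v^{a_v}-R_v^{b_v})F_d(z)=\Big(\bigotimes_{v\in A}(P_{a_v}-P_{b_v})\otimes\bigotimes_{v\notin A}P_{z_v}\Big)F_{d'} .
\]
Apply~\eqref{eq:onestep} to each factor with $v\in A$, \emph{choosing $c=z_v$}. The point at which the differences of $F_{d'}$ are evaluated then has exactly the conditional law of the states at depth $d'$ given $z$. Take absolute values, maximize over $(a_v,b_v)$ and average over $z$. This gives
\[
\E[\nabla_AF_d]\le\sum_{(S_v)_{v\in A}}\ \prod_{v\in A}w(S_v)\ \E\big[\nabla_{\bigcup_vS_v}F_{d'}\big],
\]
where $S_v$ ranges over the allowed sets of descendants of $v$.

Iterate, starting from $A=\{\rho\}$. The final sets are diluted, and each arises once. A final set $A$ uses the first step, $|A|-1$ pair steps and some number $N$ of other singleton steps. Its weight is $K_1^{|A|}\vartheta^{sN}$, and $e(A)\le2s|A|+sN$. So we may take $K=K_1\vartheta^{-2s}$.
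\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
A mixed difference of $F$ on $A$ is the inner product of $g$ with
\[
\prod_{v\in A}\frac{W_v(y_v|a_v)-W_v(y_v|b_v)}{W_v(y_v|z_v)} .
\]
The factors are independent and centred. Their product therefore lies in the Efron--Stein subspace of $A$, and its norm is at most $\prod_{v\in A}\chi_v$. The two claims follow from Cauchy--Schwarz and Parseval.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The sum $Z_H$ satisfies $Z_0=x$ and $Z_{H+1}=2\lambda Z_H+\lambda^2Z_H^2$. Choose $x$ with $\mu:=2\lambda+\lambda^2x<1$. By induction, $Z_H\le x\mu^H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Write $M$ also for $M^{\otimes k}$. For $u$ in the span at a marked depth, let $G_u(\sigma_u)$ be the conditional mean of the product of the factors below $u$. If $u$ has one successor $v$ at the next marked depth, then $\|G_u\|_4\le\|G_v\|_4$. If it has two successors $v,w$, whose paths split $d$ levels below $u$, then
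\[
G_u=M^d\big(M^{s-d}G_v\cdot M^{s-d}G_w\big).
\]
When $d\le s/2$, we have $\|G_u\|_4\le\|M^{s-d}G_v\|_8\|M^{s-d}G_w\|_8\le\|G_v\|_2\|G_w\|_2$. When $d>s/2$, we have $\|G_u\|_4\le\|M^{s-d}G_v\cdot M^{s-d}G_w\|_2$. In both cases $\|G_u\|_4\le\|G_v\|_4\|G_w\|_4$. Induct up to the root.
\end{proof}

\subsection{Hiding a Subtree among Decoys}

In this subsection $k=\lfloor(1-\eps)\ln n/I\rfloor$. Put $\iota=(1+\eps/2)I$, so that $k\iota\le(1-\eps/2)\ln n$. Fix $j\ge1$ with $I_j<\iota$.

\paragraph{Blocks and slots.}
Vertices of height $j$ are called \emph{blocks}. The \emph{record} of a block $u$ is $(\sigma_u^1,Y_u^2,\dots,Y_u^k)$. Vertices of height $j+d$ are called \emph{slots}, where $d$ is a large multiple of $s$. Each slot has $b=2^d$ blocks below it. For a set $G$ of blocks below a slot $v$, define at a single site
\[
\TC(G)=\sum_{u\in G}\Ent(Y_u)-\Ent(Y_G),\qquad\TC^+(G)=\TC(G)+\MI(\sigma_v;Y_G).
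\]
We can choose $d$ so that, for all nonempty $G$,
\begin{equation}\label{eq:tc}
\TC(G)\le(|G|-1)I_j,\qquad\TC^+(G)\le|G|\iota .
\end{equation}
Indeed, split $G$ at its last common ancestor into $G_1$ and $G_2$. Then $\TC(G)-\TC(G_1)-\TC(G_2)=\MI(Y_{G_1};Y_{G_2})\le I_j$, by data processing. This gives the first bound. Since $\MI(\sigma_v;Y_G)\le\ln q$, the second follows when $|G|(\iota-I_j)\ge\ln q$. For smaller $G$, the paths from $v$ to $G$ cross at least $d/|G|-1$ consecutive levels without branching. By~\eqref{eq:mix}, $\MI(\sigma_v;Y_G)\to0$ uniformly over such $G$ as $d\to\infty$, so it is eventually at most $I_j$.

\paragraph{The pool experiment.}
Let $U$ be a set of slots with a distinguished member $v$. Label the blocks below $U$ by a uniformly random bijection $\Pi$. The observation consists of the sequences $\sigma_U$, with their positions, and the record attached to each label. Given the observation, draw $\Pi'$ from the posterior law of $\Pi$, independently of $\Pi$.

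Let $\Pi_v$ and $\Pi'_v$ be the ordered $b$-tuples of labels below $v$. Define $\psi(\sigma_v,\sigma_{U\setminus v})$ as the probability, given $\sigma_U$, that these tuples have a label in common. Given $\sigma_U$, the subtrees of the slots evolve independently. So the function $\psi$ does not depend on where the slots lie in $T$.

Let $t_1=\lfloor\eps h/4\rfloor$. There are $\nu=2^{h-t_1-1}$ subtrees of height $t_1$ below $\rho_2$, and
\begin{equation}\label{eq:margin}
\ln\nu-k\iota\ge(\eps/4)\ln n-O(1).
\end{equation}
A \emph{pool} consists of one slot from each of these subtrees, all in the same relative position. There are $\Theta(n^{\eps/4})$ pools, and they are disjoint.

\begin{lemma}[No Overlap]\label{lem:pool}
For a pool $U$ and $v\in U$, we have $\E\,\psi(\sigma_v,\sigma_{U\setminus v})\to0$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the value of $\TC^+$ on all $b$ blocks of a slot, and put $\Lambda=b\ln\nu-k\Gamma$. We show that the posterior of $\Pi_v$ is spread over about $e^\Lambda$ tuples, few of which meet the true one.

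\emph{Entropy.} The entropy of the labelled records is at most the sum of their marginal entropies. Given $\Pi$ and $\sigma_U$, the slots are independent. So, given $\sigma_U$, the mutual information between $\Pi$ and the labelled records is at most $\nu(k\Gamma+O(1))$. The conditional entropy of $\Pi$ given the observation is thus at least $\ln((b\nu)!)-\nu(k\Gamma+O(1))$. Automorphisms of $T$ that preserve $U$ act transitively on it. By subadditivity,
\begin{equation}\label{eq:entropy}
\Ent(\Pi_v\mid\text{observation})\ge\Lambda-O(1).
\end{equation}

\emph{First moment.} Let $P^*$ be the single-site law of $\sigma_v$ together with the $b$ leaf vectors of its blocks. Call an ordered tuple of $b$ distinct labels \emph{plausible} if the joint empirical distribution of $\sigma_v$ and their records, over sites $2,\dots,k$, is within $k^{-1/3}$ of $P^*$. The true tuple is plausible with high probability.

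Consider an ordered tuple of distinct blocks. Let $G_0$ be the set of coordinates filled by blocks from $v$, which may be empty. Let $G_1,\dots,G_g$ be the sets of coordinates filled from the $g$ other slots that are used. There are $O(\nu^g)$ tuples with a given $g$.

These $g+1$ slots have distinct ancestors $t_1-j-d$ levels up. By~\eqref{eq:mix}, their sequences have joint density $1+o(1)$ with respect to the product law. Under the product law the sites are i.i.d., and at each site the $g+1$ parts are independent, where $\sigma_v$ is counted with $G_0$. The divergence of a distribution from any product measure is at least its divergence from the product of its own marginals. For $P^*$, by~\eqref{eq:tc}, the latter divergence is
\[
\Gamma-\TC^+(G_0)-\sum_{i=1}^g\TC(G_i)\ge\Gamma-(b-g)\iota .
\]
By the method of types~\cite[Chapter~11]{CT06} and continuity of entropy, the expected number of plausible tuples with a given $g$ is at most
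\[
\exp\big(\Lambda-(b-g)(\ln\nu-k\iota)+o(\ln n)\big).
\]
A tuple that meets $\Pi_v$ has $g\le b-1$. By~\eqref{eq:margin} and Markov's inequality, with high probability there are at most $e^\Lambda n^{o(1)}$ plausible tuples, and at most $e^\Lambda n^{-\eps/5}$ of them meet $\Pi_v$.

\emph{Flatness.} Let $e^{-\xi}$ be the posterior probability of the true tuple. The count of plausible tuples gives $\Pb[\xi>\Lambda+\zeta\ln n]\to0$ for each $\zeta>0$. Also $\Pb[\xi>b\ln(b\nu)+y]\le e^{-y}$ for $y\geq 0$, and $|\Lambda|=O(\ln n)$. Hence $\E(\xi-\Lambda)^+=o(\ln n)$. By~\eqref{eq:entropy}, $\E\xi\ge\Lambda-O(1)$, so $\E(\xi-\Lambda)^-=o(\ln n)$ as well.

Thus, with high probability, $\Pi_v$ is plausible and has posterior probability at most $e^{-\Lambda}n^{\eps/10}$. The same holds for $\Pi'_v$, which has the same joint law with the observation. With high probability, the tuples that have these two properties and meet $\Pi_v$ have total posterior mass at most $n^{-\eps/10}$. The lemma follows.
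\end{proof}

\paragraph{Decoy sets.}
Remove one slot $v$ from each pool $U$, and call the rest a \emph{decoy set}. By~\eqref{eq:mix}, $\sigma_v$ is independent of $\sigma_{U\setminus v}$ up to $o(1)$ in total variation. So there is a sequence $\zeta_n\to0$ such that every decoy set $V$ satisfies
\[
\E\sum_y\pi^{\otimes k}(y)\,\psi(y,\sigma_V)\le\zeta_n^2 .
\]
Call $V$ \emph{good} if the inner sum is at most $\zeta_n$. Let $\G$ be the event that at least half of the decoy sets are good. It depends only on the sequences of the slots below $\rho_2$. By Markov's inequality, $\Pb[\G^c]\le2\zeta_n$.

\subsection{Proof of the Lower Bound}

We first hide one root state, with no rate. Write $\sigma_v^{>1}=(\sigma_v^2,\dots,\sigma_v^k)$.

\begin{proposition}[Hiding One Site]\label{prop:one}
Let $\delta_n$ be the largest total variation distance between the laws of $(\D,\sigma_\rho^{>1})$ given two values of $\sigma^1_\rho$, over all $k\le(1-\eps)\ln n/I$. Then $\delta_n\to0$.
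\end{proposition}

\begin{proof}
Adding sites can only increase the distance, so take $k$ as in the previous subsection. Let $g$ be a function of $(\D,\sigma_\rho^{>1})$ with $|g|\le1$. Let $\phi(a,c)$ be its mean given $\sigma^1_{\rho_1}=a$ and $\sigma^1_{\rho_2}=c$. The function $\phi$ is symmetric, and the mean of $g$ given $\sigma^1_\rho$ is an average of its values. It therefore suffices to show that $|\phi(a,c)-\phi(a',c)|\to0$, uniformly in $g$.

\emph{Expansion.} Fix sites $2,\dots,k$, and view $g$ as a function of the vectors $Y_u^1$, where $u$ ranges over the blocks. These are obtained from $z=(\sigma_u^1)_u$ through independent copies of a fixed positive channel. Let $F(z)$ and $\beta_A$ be as in Lemma~\ref{lem:smooth}.

Condition also on the site-$1$ states at heights at least $j$ below $\rho_2$. This determines whether $\G$ occurs. On $\G^c$, bound the difference by $2$. On $\G$, apply Proposition~\ref{prop:expansion} to the tree of depth $H=h-j-1$ between $\rho_1$ and its blocks. In the resulting expectations, $(\sigma^1_{\rho_1},\sigma^1_{\rho_2})$ has law $\pi\otimes\delta_c$, which has bounded density with respect to its true law. Hence, for constants $C$ and $K_2$,
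\begin{equation}\label{eq:main}
|\phi(a,c)-\phi(a',c)|\le C\zeta_n+C\sum_AK_2^{|A|}\vartheta^{e(A)}\,\E[\mathbf 1_\G\,\beta_A].
\end{equation}
The sum is over diluted sets of blocks below $\rho_1$, and the expectation is under the true law.

Choose $D$ with $K_2^2(\vartheta^2/\lambda)^D\le x$, where $x$ comes from Lemma~\ref{lem:count}. Call $A$ \emph{sparse} if $e(A)>D|A|$, and \emph{dense} otherwise.

\emph{Sparse sets.} By Cauchy--Schwarz and $\sum_A\beta_A^2\le1$, their contribution to the sum is at most
\[
\Big(\sum_{A\ \mathrm{sparse}}K_2^{2|A|}\vartheta^{2e(A)}\Big)^{1/2}\le\Big(\sum_Ax^{|A|}\lambda^{e(A)}\Big)^{1/2}\le\mu^{H/2}.
\]

\emph{Dense sets.} Fix a dense set $A$, and let $v_1,\dots,v_N$ be the slots above it. Then $|A|/b\le N\le n^{1/s}$. Since $1/s<\eps/4$, on $\G$ there are at least $N$ good decoy sets when $n$ is large. Let $V_1,\dots,V_N$ be the first $N$ of them.

Label all blocks of $T$ by a uniformly random bijection $\Pi$. Let $\Xi$ consist of:
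\begin{itemize}
\item the sequences of all vertices of height at least $j+d$, with their positions;
\item the record attached to each label;
\item on $\G$, the unordered set of labels below $\{v_i\}\cup V_i$ for each $i$, and the label of every other block.
\end{itemize}
The function $g$ sees the leaves only through their multiset. So $\beta_A=\tilde\beta(\Pi(A))$, where $\tilde\beta$ is a function on sets of labels that is determined by $\Xi$ and satisfies $\sum_S\tilde\beta(S)^2\le1$. This is the only place where we use that the tree is unknown.

Let $\Pi'$ be a conditionally independent copy of $\Pi$ given $\Xi$. By Cauchy--Schwarz and Jensen's inequality,
\[
\E[\mathbf 1_\G\,\beta_A]=\E\Big[\mathbf 1_\G\sum_S\Pb[\Pi(A)=S\mid\Xi]\,\tilde\beta(S)\Big]\le\Pb[\G,\ \Pi'(A)=\Pi(A)]^{1/2}.
\]
Given the sequences at heights at least $j+d$, the sets $\{v_i\}\cup V_i$ undergo independent pool experiments. If $\Pi'(A)=\Pi(A)$, then $\Pi_{v_i}$ and $\Pi'_{v_i}$ have a label in common for every $i$. Therefore
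\[
\Pb[\G,\ \Pi'(A)=\Pi(A)]\le\E\Big[\mathbf 1_\G\prod_{i=1}^N\psi(\sigma_{v_i},\sigma_{V_i})\Big].
\]

Condition on the subtree of $\rho_2$. The sequence $\sigma_{\rho_1}$ then has density at most $C_0^k$ with respect to $\pi^{\otimes k}$. The set $\{v_1,\dots,v_N\}$ is diluted, because $s$ divides $d$. Since $V_i$ is good and $0\le\psi\le1$, we have $\|\psi(\cdot,\sigma_{V_i})\|_4\le\zeta_n^{1/4}$. Lemma~\ref{lem:product} now gives
\[
\E[\mathbf 1_\G\,\beta_A]\le C_0^{k/2}\,\zeta_n^{|A|/(8b)} .
\]

A dense set has $|A|\ge H/D$, and $k=O(H)$. So $C_0^{k/2}\le C^{|A|}$ for a constant $C$. By Lemma~\ref{lem:count}, there are at most $(x\lambda^D)^{-i}$ dense sets of size $i$. The dense sets therefore contribute at most $\sum_{i\ge1}(C'\zeta_n^{1/(8b)})^i$, for a constant $C'$. All terms on the right of~\eqref{eq:main} tend to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
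Let $m=2^t$ and $H=h-t$. We may assume $H\ge1$. Let $g$ be a function of $(\D_m,\sigma_\rho^{>1})$ with $|g|\le1$.

Condition on sites $2,\dots,k$ at all heights at least $t$. The multiset below a vertex $v$ of height $t$ is then the output of a channel $W_v$ with input $\sigma_v^1$. These channels act independently, and $W_v$ depends only on $\sigma_v^{>1}$. The input acts through the two edges below $v$, so the ratios between rows of $W_v$ are bounded by a constant. Hence $\chi_v^2$ is at most a constant times the largest total variation distance between two rows. The mean of that distance is at most $q^2\delta_m$. It follows that
\[
\|\chi_v^2\|_4\le C\delta_m^{1/4}.
\]
By Proposition~\ref{prop:one}, we can choose $m_0$ so that $K^2\|\chi_v^2\|_4\le x$ for all $m\ge m_0$.

Apply Proposition~\ref{prop:expansion} and Lemma~\ref{lem:smooth} to the top $H$ levels, and average over the conditioning. Then use Cauchy--Schwarz and Lemmas~\ref{lem:product} and~\ref{lem:count}:
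\begin{align*}
\big|\E[g\mid\sigma^1_\rho=a]-\E[g\mid\sigma^1_\rho=a']\big|
&\le\E\sum_{A\ \mathrm{diluted}}K^{|A|}\vartheta^{e(A)}\beta_A\prod_{v\in A}\chi_v\\
&\le\Big(\sum_{A\ \mathrm{diluted}}K^{2|A|}\lambda^{e(A)}\,\E\prod_{v\in A}\chi_v^2\Big)^{1/2}\le\mu^{H/2}.
\end{align*}
Thus $\Delta(\sigma_\rho^1;(\D_m,\sigma_\rho^{>1}))\le\mu^{H/2}$. By symmetry, the same bound holds for each site. Replacing the $k$ root states one at a time by independent copies gives
\[
\Delta(\sigma_\rho;\D_m)\le k\mu^{H/2}=k\,(m/n)^\gamma,\qquad\gamma=\tfrac12\log_2(1/\mu).\qedhere
\]
\end{proof}

\end{document}
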